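# The ground states of the site linkage spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The link potential of Barrett, Bura, Huang and Reidys is the expected decrease of the variation of information between two sites of an alignment when $s$ of its $k$ rows are deleted at random. It has been stated that, for $s=1$, the least non-zero potential belongs to the uniform link. This statement is shown to be incorrect, and the exact minimum is found for every alphabet size $a\ge2$, every $k\ge5$ and every $1\le s\le k-1$.

For $a\ge3$ the ground state undergoes a transition. If at least $k/(4\ln2)+1$ rows are retained, it consists of a constant site and a balanced binary site. If at most $k/(4\ln2)$ rows are retained, it is a link whose impurity is confined to two rows.

Finally, links containing every symbol pair are considered, for $k$ divisible by $a^2$. Among these the uniform link is proved to be the unique minimizer for all $s\le k/5$. For fixed $a$ and $k\to\infty$, the sharp threshold for this property is obtained. It lies at a deleted fraction between $2/3$ and $3/4$.

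## 1. Introduction

A multiple sequence alignment (MSA) is an array of $k$ rows over an alphabet of $a$ symbols. Barrett, Bura, Huang and Reidys [1] study such an array through its links, that is, its pairs of columns, or sites. The potential of a link is the mean amount by which the variation of information [2] between its sites falls when $s$ random rows are deleted. The potentials form the site linkage spectrum, which is used in [1] to detect anomalous sequences.

Two theorems support that framework. Theorem 3.1 of [1] says that the potential vanishes on pure links, whose sites determine one another, and is positive on all others. Theorem 4.1 of [1] concerns the ground state, the non-pure link of least potential. For $s=1$ and $a^2\mid k$, it asserts that this is the uniform link, in which all symbol pairs are equally frequent.

The second theorem needs an additional hypothesis. Its proof applies Jensen's inequality to a function that is concave on $[1,\infty)$, whereas a symbol pair may have multiplicity $0$. For example, the binary link with rows $00,00,01,01$ has potential $0.0566\ldots$, and the uniform link with four rows has potential $0.4620\ldots$. The argument of [1] therefore applies only to *complete* links, in which every pair occurs.

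We solve the ground state problem for all $k\ge5$ and all $1\le s\le k-1$, with no divisibility condition. The minimum is the smaller of two explicit numbers, and so we obtain the best constant in the positivity theorem of [1]. For $a\ge3$ we locate the transition between the two competing states to within one row. For $s=1$ the true minimum is asymptotically $2a(a-1)$ times smaller than the value stated in [1], a factor of $24$ for nucleotides. For complete links with $a^2\mid k$, we extend the minimality of the uniform link from $s=1$ to all $s\le k/5$. For fixed $a$ and large $k$, we find the fraction $s/k$ at which it fails and the link that replaces it.

The potential is a combination of jackknife differences of empirical entropies, which go back to Zahl [3]. The bias of the empirical entropy under independent sampling has been studied by Miller [4], Paninski [5], Braess and Sauer [6], and Jiao and Han [7]; first-order formulas for two-way tables are given in [8]. These works give expansions and bounds. We know of no work other than [1] on the extremal problem for tables sampled without replacement.

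Our main tool is an expansion whose coefficients change sign exactly once. It combines an integral representation, of the kind applied to empirical entropy by Merhav and Sason [9], with the probabilities that a random subsample misses a symbol. Expansions of entropy in such quantities are familiar from Zhang [10] and from Chao, Wang and Jost [11]. The sign change is exploited by a standard argument of total positivity [12]. Our treatment of complete links uses a discrete form of the two-step Jensen argument of [1].

Section 2 writes the potential as a sum of splitting energies, and section 3 minimizes the splitting energy. The ground states are identified in section 4, and complete links are treated in section 5. Section 6 draws the consequence for the spectrum.

## 2. Some preliminaries

Throughout, $a\ge2$ and $1\le s\le k-1$. We write $n=k-s$ for the number of retained rows and put $K=k-2$. The forward difference is denoted by $\Delta$, and $0\ln0=0$.

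We identify a link with its $a\times a$ table $\nu=(\nu_{xy})$ of pair multiplicities. The $2a$ rows and columns of the table are called its *lines*. The variation of information of the link is
$$\mathfrak D=2H(\text{pair})-H(\text{first site})-H(\text{second site}),$$
where $H$ is the empirical entropy. The potential, written $\mathbb E_s[\mathcal Y_{i,j}]$ in [1], is
$$P_s(\nu)=\mathfrak D(\nu)-\mathbb E\,\mathfrak D(\nu'),$$
where $\nu'$ is the table of a uniformly random set of $n$ rows of the alignment.

Let $\mathrm{Hyp}(N,u,r)$ be the law of the number of marked elements in a random $r$-subset of an $N$-set with $u$ marked elements. Let
$$W_u\sim\mathrm{Hyp}(k,u,n),\qquad Z_u\sim\mathrm{Hyp}(k-1,u,n-1),\qquad X_u\sim\mathrm{Hyp}(k-2,u,n-2).$$
Conditioning on the selection of one element gives, for any function $h$,
$$\mathbb Eh(W_{u+1})-\mathbb Eh(W_u)=\frac nk\,\mathbb E\,\Delta h(Z_u),\qquad \mathbb E[W_uh(W_u-1)]=\frac{un}k\,\mathbb Eh(Z_{u-1}).\tag{2.1}$$
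The same holds with $(Z,X,k-1,n-1)$ in place of $(W,Z,k,n)$. Terms carrying the factor $n-1$ are read as zero when $n=1$.

Put
$$f(u)=\frac kn\,\mathbb E[W_u\ln W_u]-u\ln u,\qquad F(u_1,\dots,u_r)=\sum_if(u_i)-f\Big(\sum_iu_i\Big).$$
For multiplicities $u_i$ with sum $k$, the expected drop in entropy is $\ln(k/n)+\frac1k\sum_if(u_i)$. Hence
$$kP_s(\nu)=\sum_{\text{lines }\ell}F(\ell).\tag{2.2}$$

We call $S(u,v)=F(u,v)$ the *splitting energy*. If a line has $r\ge1$ non-zero entries, merging them one at a time, in any order, writes $F(\ell)$ as a sum of $r-1$ splitting energies. Thus $kP_s(\nu)$ is a sum of
$$\kappa(\nu)=2\,\#\{\text{non-zero entries}\}-\#\{\text{non-zero lines}\}$$
terms $S(u,v)$ with $u,v\ge1$ and $u+v\le k$. The link is pure exactly when $\kappa(\nu)=0$.

If $\kappa(\nu)=1$, one line has two non-zero entries $u,v$, and every other line has at most one. We then call $\nu$ a *split of type $(u,v)$*, and $kP_s(\nu)=S(u,v)$. If $u+v=k$, one site is constant and the other is binary. Splits with $u+v<k$ exist exactly when $a\ge3$. For instance, the rows AA, AC together with $k-2$ rows CG form a split of type $(1,1)$. A split of type $(\lfloor k/2\rfloor,\lceil k/2\rceil)$ is called *balanced*, and its splitting energy is denoted by $S_{\rm b}$.

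Let $c_m=\Delta^2(m\ln m)$ and $d_m=-\Delta^2f(m)$. By eq. (2.1),
$$d_m=c_m-\frac{n-1}{k-1}\,\mathbb E\,c_{X_m}\quad(0\le m\le K),\qquad S(u,v)=\sum_{i=0}^{u-1}\sum_{j=0}^{v-1}d_{i+j}.\tag{2.3}$$
Since $c_m=\int_0^1\!\int_0^1(m+x+y)^{-1}dx\,dy$, we have
$$c_m=\int_0^1t^m\rho(t)\,dt,\qquad\rho(t)=\Big(\int_{-1/2}^{1/2}\cosh(x\ln t)\,dx\Big)^2.\tag{2.4}$$
The function $\rho$ is positive, integrable and strictly decreasing on $(0,1)$. In particular $|d_m|\le c_0=2\ln2$. Expanding the logarithms in $c_{z-1}$ gives
$$\gamma_z:=z\,c_{z-1}=\sum_{i\ge1}\frac{z^{2-2i}}{i(2i-1)}=1+\frac1{6z^2}+\cdots\qquad(z\ge1),\tag{2.5}$$
and we set $\gamma_0=0$.

As in [1], let $g(z)=(z-1)\ln\frac z{z-1}$, which increases from $g(1)=0$ towards $1$. The function
$$\eta(z)=z\ln z-(z-1)\ln(z-1)=\ln z+g(z)=1+\int_0^1\ln(z-1+t)\,dt$$
is concave on $[1,\infty)$. Eq. (2.1) yields $S(1,w)=\eta(w+1)-\mathbb E\,\eta(1+Z_w)$, and in particular
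$$S(1,1)=\frac{2s\ln2}{k-1},\qquad S(1,k-1)=\eta(k)-\eta(n).\tag{2.6}$$

Finally, let $\xi=2W_{\lceil k/2\rceil}/n-1$ and $\sigma=s/(n(k-1))$. Then $\xi$ has mean $\xi_0\in\{0,1/k\}$ and variance $V=(1-\xi_0^2)\sigma$. The entropy of the distribution $(\frac{1+x}2,\frac{1-x}2)$ is $\ln2-J(x)$, where $J(x)=\sum_{i\ge1}x^{2i}/(2i(2i-1))$. Therefore
$$\frac{S_{\rm b}}k=\mathbb EJ(\xi)-J(\xi_0)\ge\frac V2+\frac{V^2}{12}.\tag{2.7}$$
The inequality uses $\mathbb E\xi^4\ge(V+\xi_0^2)^2$, and Jensen's inequality for the higher powers.

## 3. The splitting energy

Set $\mu_{k,s}=\min\{S(1,1),\,S(1,k-1),\,S_{\rm b}\}$. By eqs. (2.6) and (2.7), this number is positive.

**Theorem 3.1.** *Let $k\ge2$ and $1\le s\le k-1$. For $1\le u\le v$ with $u+v\le k$ we have $S(u,v)\ge\mu_{k,s}$. Equality is possible only at $(1,1)$, $(1,k-1)$ and $(\lfloor k/2\rfloor,\lceil k/2\rceil)$. Consequently every link satisfies*
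$$P_s(\nu)\ge\kappa(\nu)\,\frac{\mu_{k,s}}k.$$

The proof rests on two lemmas. Let $\phi_j(m)=\binom{K-m}j/\binom Kj$ be the probability that a random $j$-subset of a $K$-set misses $m$ marked elements.

**Lemma 3.1.** *There are numbers $\alpha_0,\dots,\alpha_K$, negative for $j\le n-2$ and positive for $j\ge n-1$, such that*
$$d_m=\sum_{j=0}^K\alpha_j\phi_j(m)\qquad(0\le m\le K).$$

*Proof.* Choose a random $N$-subset of the $K$-set, and let $Y$ be its number of marked elements. Keep each element of the subset independently with probability $1-t$. Computing in two ways the probability that no marked element is kept, we get
$$\mathbb E\,t^Y=\sum_{j=0}^N\binom Nj(1-t)^jt^{N-j}\phi_j(m).$$
Integration against $\rho$ gives
$$(N+1)\,\mathbb E\,c_Y=\sum_{j=0}^NR(j,N)\,\phi_j(m),$$
where $R(j,N)>0$ is the mean of $\rho$ under the law $\mathrm{Beta}(N-j+1,j+1)$. We take $N=K$ and $N=n-2$ in eq. (2.3) and obtain the expansion with
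$$(k-1)\alpha_j=\begin{cases}R(j,K)-R(j,n-2)&j\le n-2,\\ R(j,K)&j\ge n-1.\end{cases}$$
For fixed $j$ these beta laws increase strictly with $N$ in the likelihood ratio order. As $\rho$ is strictly decreasing, so is $N\mapsto R(j,N)$. Since $n-2<K$, the signs follow. $\square$

Call a sequence $(y_m)$ *descending* if $y_{m+1}<\max\{y_m,0\}$ for all consecutive terms. Such a sequence decreases strictly while it is positive, and every term after a non-positive one is negative. If a function on an integer interval has descending increments, then every interior point has a neighbour with a strictly smaller value. On each finite subinterval, such a function is therefore minimal only at endpoints.

**Lemma 3.2.** *The following sequences are descending:*

*(a) $(d_m)_{0\le m\le K}$;*

*(b) the increments of $v\mapsto S(u,v)$ on $0\le v\le k-u$, for fixed $u\ge1$;*

*(c) the increments of $u\mapsto S(u,k-u)$ on $1\le u\le k/2$.*

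*Proof.* *Claim* 1. Let $y=\sum_j\alpha_jb_j$ and $y'=\sum_j\alpha_jq_jb_j$, where $b_j\ge0$ and $1=q_0\ge q_1\ge\dots\ge q_K\ge0$. Suppose that $b_0>0$, and that $b_p>0=q_p$ for some $p$. Then $y'<\max\{y,0\}$.

Put $\lambda=q_{n-1}\in[0,1]$. By Lemma 3.1, every term of $y'-\lambda y=\sum_j\alpha_j(q_j-\lambda)b_j$ is non-positive. At least one of the terms $j=0$ and $j=p$ is non-zero. Hence $y'<\lambda y\le\max\{y,0\}$.

For (a), apply Claim 1 with $p=K-m$, $b_j=\phi_j(m)$ and $q_j=\max\{1-j/p,0\}$, so that $q_jb_j=\phi_j(m+1)$.

For (b), the increment at $v$ is $D(v)=d_v+\dots+d_{v+u-1}$. By (a),
$$d_v>0\ \Rightarrow\ D(v+1)-D(v)=d_{v+u}-d_v<0,\qquad\quad d_v\le0\ \Rightarrow\ D(v+1)<0.\tag{3.1}$$

*Claim* 2. The sequence $y_m=d_m+d_{K-m}$, $0\le m\le K/2$, is descending.

Let $p=K-m\ge m+2$, and write $(x)_j$ for the falling factorial. We apply Claim 1 with $b_j=\phi_j(m)+\phi_j(K-m)$ and
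$$q_j=\frac{(p-1)_j+(m+1)_j}{(p)_j+(m)_j}\quad(j\le p),\qquad q_j=0\quad(j>p).$$
Here $q_0=1$ and $q_p=0$, so only the monotonicity of $q_j$ needs proof. For $j\le p-1$,
$$\frac{(p)_{j+1}+(m)_{j+1}}{(p)_j+(m)_j}=\frac K2-j+\frac{p-m}2\cdot\frac{1-r}{1+r},\qquad r=\frac{(m)_j}{(p)_j}.$$
Replace $(p,m)$ by $(p-1,m+1)$. Then $p-m$ decreases and stays non-negative, while $r$ does not decrease and stays at most $1$. So the right side does not increase, which means that $q_{j+1}\le q_j$.

For (c), the increment at $u$ is $I(u)=\sum_{m=u}^{K-u}d_m$. Let $u+1\le K/2$. If $y_u>0$, then $I(u+1)=I(u)-y_u<I(u)$. If $y_u\le0$, then $I(u+1)$ is a positive combination of the numbers $y_m$ with $u<m\le K/2$, and these are negative by Claim 2. $\square$

*Proof of Theorem 3.1.* Let $(u,v)$ minimize $S$. If $u+v<k$, Lemma 3.2 (b) forces $v=1$, and by symmetry $u=1$. If $u+v=k$ and $u\le v$, Lemma 3.2 (c) forces $u\in\{1,\lfloor k/2\rfloor\}$. The bound on $P_s(\nu)$ follows because $kP_s(\nu)$ is a sum of $\kappa(\nu)$ splitting energies. $\square$

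## 4. The ground state

A *ground state* is a link that minimizes $P_s$ among the non-pure links of size $k$.

**Theorem 4.1.** *Let $k\ge5$, $1\le s\le k-1$ and $n=k-s$.*

*(a) If $a\ge3$, then*
$$\min_{\nu\ \text{not pure}}P_s(\nu)=\frac1k\min\Big\{\frac{2s\ln2}{k-1},\ S_{\rm b}\Big\},$$
*and every ground state is a split of type $(1,1)$ or a balanced split. The ground states are exactly the splits of type $(1,1)$ if $n\le k/(4\ln2)$, and exactly the balanced splits if $n\ge k/(4\ln2)+1$.*

*(b) If $a=2$, then*
$$\min_{\nu\ \text{not pure}}P_s(\nu)=\frac1k\min\{\eta(k)-\eta(n),\ S_{\rm b}\},$$
*and every ground state is a split of type $(1,k-1)$ or a balanced split. If $n\ge k/2$, the ground states are exactly the balanced splits.*

In (a), the two ranges omit a single value of $n$, for which the two displayed numbers must be compared directly. We begin by comparing the three candidates of Theorem 3.1.

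**Lemma 4.1.** *Let $k\ge5$ and $n_*=k/(4\ln2)$. Then $S(1,1)<S_{\rm b}$ for $n\le n_*$, and $S_{\rm b}<S(1,1)$ for $n\ge n_*+1$.*

*Proof.* By eq. (2.6), $S(1,1)/k=(\sigma/2)(n/n_*)$.

If $n\le n_*$, then $\sigma\ge(4\ln2-1)/(k-1)>1.77/k$. Eq. (2.7) gives
$$\frac{S_{\rm b}}k-\frac\sigma2\ge\frac\sigma{12}\Big[(1-k^{-2})^2\sigma-\frac6{k^2}\Big]>0,$$
which proves the first assertion.

For the second, let $N=2\lceil k/2\rceil$. Let $T$ be the sum of $n$ signs drawn without replacement from $N/2$ plus signs and $N/2$ minus signs. Then $|T|$ has the law of $n|\xi|$; for odd $k$ this is seen by first discarding one random sign. Products of two and of four distinct draws have means $-1/(N-1)$ and $3/((N-1)(N-3))$. Expanding the powers of $T$, we find
$$\mathbb ET^2=\frac{n(N-n)}{N-1},\qquad\mathbb ET^4=\mathbb ET^2\cdot\frac{3n(N-n)-2N}{N-3}.$$
Since $3n(N-n)\le3N^2/4\le N(N-1)$, it follows that $\mathbb E\xi^4\le3(\mathbb E\xi^2)^2$. Also $\mathbb E\xi^2\le(s+1)/(nk)$.

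On $[-1,1]$ we have $x^2/2\le J(x)\le x^2/2+(\ln2-\frac12)x^4$, and $6(\ln2-\frac12)<1.16$. Hence
$$\frac{S_{\rm b}}k\le\frac\sigma2\Big(1+\frac yn\Big),\qquad y=1.16\,\frac{(s+1)^2(k-1)}{sk^2}.$$
Let $n\ge n_*+1$, so that $s+1<0.64k$. If $s\ge3$, then $y\le1.16\cdot0.64\cdot\frac43<1$. If $s\le2$, then $y\le1.16\cdot\frac92\cdot\frac4{25}<1$. In both cases $1+y/n<1+1/n_*\le n/n_*$, as required. $\square$

**Lemma 4.2.** *Let $k\ge5$. Then $S(1,k-1)>S(1,1)$ for $n\le(k-1)/2$, and $S(1,k-1)>S_{\rm b}$ for $n\ge k/2$.*

*Proof.* First let $n\le x:=(k-1)/2$. We use $\ln(p/q)\ge2(p-q)/(p+q)$ for $p\ge q>0$. We then use Jensen's inequality for the weight $1-t/2$ on $[0,1]$, which has mass $3/4$ and mean $4/9$:
$$\eta(2x+1)-\eta(x)-\ln2=\int_0^1\ln\frac{x+t/2}{x-1+t}\,dt\ge\int_0^1\frac{1-t/2}{x-\frac12+\frac34t}\,dt\ge\frac{3/4}{x-\frac16}>\frac{\ln2}x.$$
By concavity of $\eta$,
$$\frac{S(1,k-1)}s=\frac{\eta(k)-\eta(n)}{k-n}\ge\frac{\eta(2x+1)-\eta(x)}{x+1}>\frac{\ln2}x=\frac{S(1,1)}s.$$

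Now let $n\ge k/2$, so that $n\ge3$. We have $d_K=\eta(k)-\eta(k-1)-\gamma_{n-1}/(k-1)$, and $\gamma_{n-1}\le\gamma_2<1.05$. Thus
$$S(2,k-2)-S(1,k-1)=\sum_{m=1}^{K-1}d_m=S(1,k-1)-d_0-d_K<\Lambda(n),$$
where
$$\Lambda(z)=\eta(k-1)-\eta(z)+\frac{1.05-2(k-z)\ln2}{k-1}.$$
The function $\Lambda$ is convex, and $\Lambda(k-1)<0$. At $z=k/2$,
$$\eta(2z-1)-\eta(z)=\ln2+\int_0^1\ln\Big(1-\frac{t/2}{z-1+t}\Big)dt\le\ln2-\frac1{4z},$$
so that $(k-1)\Lambda(k/2)\le1.05-\ln2-\frac{k-1}{2k}<0$. Therefore $\Lambda(n)<0$. The first increment in Lemma 3.2 (c) is then negative, hence all of them are, and $S_{\rm b}<S(1,k-1)$. $\square$

*Proof of Theorem 4.1.* Let $a\ge3$. Splits of all types exist, so by Theorem 3.1 the ground states are exactly the splits of energy $\mu_{k,s}$. Lemma 4.2 excludes type $(1,k-1)$, and Lemma 4.1 completes the proof of (a).

*Claim.* If $u,v,w\ge1$ and $u+v+w\le k$, then $S(u,v+w)<S(u,v)+S(u,w)$.

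It suffices to show that $S(u,v)/v$ decreases strictly in $v\ge1$. Equivalently, the increment $D(v)$ must be less than $S(u,v)/v$, which is the mean of $D(0),\dots,D(v-1)$. If $D(v)\le0$, this holds because $S(u,v)>0$. If $D(v)>0$, then $D(0)>\dots>D(v)$ by Lemma 3.2 (b). The Claim follows.

Let $a=2$. Every line of the table consists of one diagonal and one off-diagonal cell. For a non-pure link, both $u=\nu_{00}+\nu_{11}$ and $k-u=\nu_{01}+\nu_{10}$ are positive. We apply the Claim to eq. (2.2), once in each argument, and get $kP_s(\nu)\ge S(u,k-u)$. Equality holds only if $\nu$ is a split. Lemma 3.2 (c) and Lemma 4.2 now give (b). $\square$

The reduction to splits did not use $k\ge5$, so the uniform link is never a ground state. The hypothesis is needed in (a): for $k=4$ and $s=2$, type $(1,3)$ has potential $0.2157\ldots$, while types $(1,1)$ and $(2,2)$ have potential $0.2310\ldots$.

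For $s=1$ we have $f(u)=-u\,g(u)/(k-1)$. For even $k\ge6$ and any alphabet, the sharp lower bound for non-pure links is therefore
$$P_1(\nu)\ge\frac{g(k)-g(k/2)}{k-1}\sim\frac1{2k^2}.\tag{4.1}$$
This replaces the bound $\frac2{k-1}[g(k/a)-g(k/a^2)]\sim a(a-1)/k^2$ of [1].

## 5. The complete links

In this section $a^2\mid k$. A link is *complete* if all entries of its table are positive. The uniform link $U$ has all entries equal to $k/a^2$. A *corner* has one entry $k-a^2+1$ and all others equal to $1$. For $0<\theta\le1$ let $B_u\sim\mathrm{Bin}(u,\theta)$, and put
$$\Gamma_a(\theta)=\ln\frac1\theta-\frac{a(1-\theta)}{2\theta}-a\,\mathbb E\ln\frac{1+B_{a-1}}a.$$

**Theorem 5.1.** *Fix $a\ge2$, let $a^2\mid k$, and consider the minimizers of $P_s$ among the complete links of size $k$.*

*(a) If $1\le s\le k/5$, the only minimizer is $U$.*

*(b) If $k\ge k_0(a)$, then for every $1\le s\le k-1$ each minimizer is $U$ or a corner.*

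*(c) The function $\Gamma_a$ has exactly one zero $\theta_a$ in $(0,1)$, and $\frac14<\theta_a<\frac13$. Let $\varepsilon>0$ and $k\ge k_1(a,\varepsilon)$. If $k-s\ge(\theta_a+\varepsilon)k$, the only minimizer is $U$. If $k-s\le(\theta_a-\varepsilon)k$, the minimizers are the corners.*

Numerically, $\theta_2\approx0.33$ and $\theta_4\approx0.31$. Three lemmas prepare the proof. The first adapts the Jensen argument of [1]. We write $e_m=-d_m=\Delta^2f(m)$.

**Lemma 5.1.** *Let $M\ge1$ be an integer, and suppose that*
$$e_m>0\quad(M\le m\le K),\qquad a\,e_m>\sum_{i,j=0}^{a-1}e_{am+i+j}\quad(M\le m\le k/a-2).\tag{5.1}$$
*Then $P_s(\nu)>P_s(U)$ for every $\nu\ne U$ whose entries are all at least $M$.*

*Proof.* Extend $f(m)$ and $A(m)=af(m)-f(am)$ from the integers by linear interpolation. By eq. (5.1), these functions are convex on $[M,k]$ and $[M,k/a]$ respectively, and their slopes increase strictly at each interior integer.

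Let a line $\ell$ have sum $z=a(m+t)$, with $m$ an integer and $0\le t<1$. By convexity, the values of $f$ at its entries sum to at least $a[(1-t)f(m)+tf(m+1)]$. Also $f(z)\le(1-t)f(am)+tf(am+a)$. Hence $F(\ell)\ge A(z/a)$.

By convexity of $A$, each family of $a$ parallel lines contributes at least $aA(k/a^2)$ to eq. (2.2). This is its contribution for $U$. Equality forces first that all line sums equal $k/a$, and then that all entries equal $k/a^2$. $\square$

Let $\Omega$ be the set of $a\times a$ tables with entries in $\{1,2,\dots,\infty\}$, at least one of them infinite. For $0<\theta<1$ define
$$\delta(u)=\frac1\theta\,\mathbb E[B_u\ln B_u]-u\ln(\theta u)-\frac{1-\theta}{2\theta},\qquad\delta(\infty)=0,$$
$$\mathcal G(\omega)=2\sum_{x,y}\delta(\omega_{xy})-\sum_{\text{lines }\ell}\delta(\text{sum of }\ell)\qquad(\omega\in\Omega).$$
Since $\mathbb E[B_a\ln B_a]=a\theta\,\mathbb E\ln(1+B_{a-1})$, we have $\Gamma_a(\theta)=(a+1)\delta(1)-\delta(a)$.

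**Lemma 5.2.** *Let $k\to\infty$ and $n/k\to\theta\in(0,1)$.*

*(a) There is an $M$ such that eq. (5.1) holds for all large $k$.*

*(b) If complete links $\nu$ converge entrywise to $\omega\in\Omega$, then $k[P_s(\nu)-P_s(U)]\to\mathcal G(\omega)$.*

*Proof.* We may assume that $\vartheta=(n-1)/(k-1)$ stays in a compact subset of $(0,1)$. Eqs. (2.1) and (2.3) give $z\,e_{z-1}=\mathbb E\gamma_{Z_z}-\gamma_z$. Hoeffding's inequality for $z$ draws without replacement [13] states that $\Pr(|Z_z-\vartheta z|\ge t)\le2\exp(-2t^2/z)$. We take $t=z^{2/3}$. As $\gamma$ is bounded, eq. (2.5) yields
$$e_{z-1}=\frac{\vartheta^{-2}-1+o(1)}{6z^3}\qquad(z\to\infty),\tag{5.2}$$
uniformly in $k>z$. Thus $e_m>0$ for large $m$, and the ratio of $a\,e_m$ to the sum in eq. (5.1) tends to $a^2>1$. This proves (a).

For fixed $m$,
$$d_m\to\bar d_m:=c_m-\theta\,\mathbb E\,c_{B_m}=-\Delta^2\delta(m).$$
Moreover $\delta(u)\to0$ as $u\to\infty$. Indeed, with $x=B_u/(\theta u)$,
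$$\delta(u)=u\,\mathbb E\big[x\ln x-x+1-\tfrac12(x-1)^2\big]=O(u\,\mathbb E|x-1|^3)=O(u^{-1/2}).$$
In the double sum of eq. (2.3), the term $d_m$ occurs at most $m+1$ times. By eq. (5.2), $|d_m|=O((m+1)^{-3})$ uniformly. If $u\to\bar u$ and $v\to\bar v$ in $\{1,2,\dots,\infty\}$, dominated convergence therefore gives
$$S(u,v)\to\sum_{0\le i<\bar u}\ \sum_{0\le j<\bar v}\bar d_{i+j}=\delta(\bar u)+\delta(\bar v)-\delta(\bar u+\bar v)-\delta(0).$$
Summing over the $2a(a-1)$ splitting energies, we obtain $kP_s(\nu)\to\mathcal G(\omega)-2a(a-1)\delta(0)$. For $U$ the limit is $-2a(a-1)\delta(0)$, and (b) follows. $\square$

**Lemma 5.3.** *(a) Let $0<\theta<1$. A minimizer of $\mathcal G$ on $\Omega$ either has all entries infinite, or has one infinite entry and all others equal to $1$. The values of $\mathcal G$ at these tables are $0$ and $2(a-1)\Gamma_a(\theta)$, respectively.*

*(b) There is a $\theta_a\in(\frac14,\frac13)$ such that $\Gamma_a<0$ on $(0,\theta_a)$ and $\Gamma_a>0$ on $(\theta_a,1)$.*

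*Proof.* By eq. (2.4), $\bar d_m=\int_0^1t^mw(t)\,dt$, where
$$w(t)=\rho(t)-\mathbf 1_{\{t>1-\theta\}}\,\rho\Big(1-\frac{1-t}\theta\Big).$$
The function $w$ is positive for $t<1-\theta$ and negative for $t>1-\theta$. Hence $\bar d_{m+1}<(1-\theta)\bar d_m$, and $(\bar d_m)$ is descending.

For $1\le r\le\infty$, the increments of $v\mapsto\delta(v)-\delta(v+r)$ are $\sum_{0\le i<r}\bar d_{v+i}$. They obey eq. (3.1), with $\bar d_\infty=0$. The case distinction there does not depend on $r$, so a sum of two such functions also has descending increments. Up to a constant, $\mathcal G$ is such a sum as a function of any one entry. Thus all entries of a minimizer lie in $\{1,\infty\}$. The case $r=\infty$ shows that $\delta$ itself has descending increments. Since $\delta(u)\to0$, it follows that
$$\delta(a)>\min\{\delta(1),0\}.\tag{5.3}$$

Suppose that $\omega$ has $b\ge1$ infinite entries, which meet $r$ horizontal and $r'$ vertical lines, and that its other entries are $1$. Then $\max\{r,r'\}\le b\le rr'$ and
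$$\mathcal G(\omega)=2(a^2-b)\delta(1)-(2a-r-r')\delta(a).$$

If $\delta(1)\le0$, we use $2(b-1)\ge r+r'-2$ to get
$$\mathcal G(\omega)-2(a-1)\Gamma_a\ge(r+r'-2)(\delta(a)-\delta(1)).$$
By eq. (5.3), a minimizer has $r=r'=1$.

If $\delta(1)>0$, we use
$$2(a^2-b)\ge(a-r)(a+r')+(a-r')(a+r)\ge(a+1)(2a-r-r').$$
Equality holds throughout only for $b=1$ and $b=a^2$. For every other table, $\mathcal G(\omega)>(2a-r-r')\Gamma_a\ge\min\{0,2(a-1)\Gamma_a\}$. This proves (a).

For (b), let $G(z)=z\,g(z)$ for $z\ge1$ and $G(0)=0$. Differentiation gives
$$\theta^2\,\Gamma_a'(\theta)=\frac a2-\theta-\mathbb E\,G(B_a).$$
The right side decreases strictly in $\theta$, because $G$ is non-decreasing. So $\Gamma_a'$ changes sign at most once, from positive to negative. As $\Gamma_a(1)=0$, it remains to show that $\Gamma_a(\frac14)<0<\Gamma_a(\frac13)$.

At $\theta=\frac14$ we have $\delta(1)=\ln4-\frac32<0$, and eq. (5.3) gives $\Gamma_a<0$. At $\theta=\frac13$,
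$$\delta(1)=0.0986\ldots,\quad\delta(2)=0.2730\ldots,\quad\delta(3)=0.2904\ldots,\quad\delta(4)=0.2634\ldots.$$
The increments of $\delta$ are descending, so $\delta(a)\le\delta(3)<3\delta(1)\le(a+1)\delta(1)$. $\square$

*Proof of Theorem 5.1.*

*Claim* 1. If $s\le k/5$, then $(m+1)(m+2)e_m$ is positive and non-increasing for $1\le m\le K$.

Let $\beta(z)=z(z-1)c_{z-2}$ for $z\ge2$, let $\beta(0)=\beta(1)=0$, and put $\chi=\Delta\beta$. By eq. (2.1),
$$z(z-1)e_{z-2}=\frac kn\,\mathbb E\beta(W_z)-\beta(z),$$
and the increment of this expression at $z$ is $\mathbb E\chi(Z_z)-\chi(z)$. By eq. (2.5), $\beta(z+1)=(z+1)\gamma_z$ is convex for $z\ge1$. Hence $\chi$ increases on $\{2,3,\dots\}$. Its first values are
$$\chi(0)=0,\quad\chi(1)=2.772\ldots,\quad\chi(2)=0.366\ldots,\quad\chi(3)=0.938\ldots.$$
Let $3\le z\le k-1$ and $p_i=\Pr(Z_z=i)$. Since $Z_z\le z$,
$$\mathbb E\chi(Z_z)-\chi(z)\le p_1[\chi(1)-\chi(3)]-p_2[\chi(3)-\chi(2)]\le1.84\,p_1-0.57\,p_2.$$
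If $p_1>0$, then $z\le s+1$, and $n\ge4s$ gives
$$\frac{p_2}{p_1}=\frac{(z-1)(n-2)}{2(s+2-z)}\ge\frac{n-2}{s-1}\ge4.$$
So the increment is non-positive in all cases. Positivity follows from $e_K=-\alpha_0>0$, which holds by Lemma 3.1.

By Claim 1, for $1\le m\le k/a-2$ we can bound the sum in eq. (5.1) by one that telescopes in $j$:
$$\sum_{i,j=0}^{a-1}e_{am+i+j}\le(m+1)(m+2)e_m\sum_{i=0}^{a-1}\frac a{(am+i+1)(am+a+i+1)}<a\,e_m.$$
The last step uses $am+1\ge m+2$ and $am+a+1>a(m+1)$. Lemma 5.1 with $M=1$ proves (a).

For (b) and (c), consider any sequence of triples $(k,s,\nu)$ with $k\to\infty$ and $\nu$ a minimizer. It suffices to verify the assertions along a subsequence. We may therefore assume that $n/k\to\theta\in[0,1]$ and that $\nu\to\omega\in\Omega$ entrywise. If $\theta=1$, part (a) applies.

*Claim* 2. If $0<\theta<1$, then eventually $\nu$ is $U$ or a corner. It is $U$ if $\theta>\theta_a$, and a corner if $\theta<\theta_a$.

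Every table in $\Omega$ is a limit of complete links of size $k$: keep its finite entries and spread the remaining rows as evenly as possible over the infinite cells. By Lemma 5.2 (b), $\omega$ therefore minimizes $\mathcal G$, and Lemma 5.3 (a) leaves two possibilities. If all entries of $\omega$ are infinite, then eventually $\nu=U$, by Lemmas 5.1 and 5.2 (a). Otherwise $\nu$ is eventually a corner. For $\theta\ne\theta_a$, Lemma 5.3 (b) decides between the two.

*Claim* 3. If $\theta=0$, then eventually $\nu$ is a corner.

Put $L=\ln(k/n)$, so that $L\to\infty$. By eq. (2.3), $d_m=c_m+o(1)$ uniformly in $m$. Since $\ln z\le\eta(z)\le1+\ln z$, Jensen's inequality gives
$$S(1,w)\ge\ln\frac{w+1}{1+wn/k}-1,$$
and eq. (2.6) gives $S(1,k-1)=L+O(1)$. Also $S(2,w)=2S(1,w)-d_0+d_w$, and $S_{\rm b}/L\to\infty$ by eq. (2.7). For $j\in\{1,2\}$ and $v,w\ge j$ with $v+w\le k$, Lemma 3.2 (b) and (c) yield
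$$S(v,w)\ge\min\{S(j,w),S(k-w,w)\}\ge\min\{S(j,w),S(j,k-j),S_{\rm b}\}.$$
Uniformly in $v\ge1$, we conclude that
$$S(v,w)\to\infty\ \text{ if }w\to\infty,\qquad S(v,w)\ge\min\{v,2\}\,L-O(1)\ \text{ if }w\ge k/a^2.\tag{5.4}$$

For $w=k-O(1)$ we have $S(1,w)=S(1,k-1)-\sum_{m=w}^Kd_m=S(1,k-1)+o(1)$. A corner therefore has $kP_s=2(a-1)L+O(1)$.

In $\nu$, take a largest entry. In each of the two lines through it, merge the other entries into it one at a time. This produces $2(a-1)$ terms $S(v,w)$ with $w\ge k/a^2$. All remaining splitting energies are positive. By eq. (5.4) and the minimality of $\nu$, the other entries of these two lines eventually equal $1$, and the remaining lines contribute $O(1)$. By eq. (5.4) again, their entries are bounded, and hence eventually constant.

The largest entry is thus $k-O(1)$. Its two lines contribute $2(a-1)S(1,k-1)+o(1)$, just as for a corner. Any other line $(u_1,\dots,u_a)$ contributes
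$$\Big(\sum_iu_i\Big)\ln\Big(\sum_iu_i\Big)-\sum_iu_i\ln u_i+o(1),$$
and the main term increases strictly in each $u_i$. Minimality forces all these entries to equal $1$. This proves Claim 3.

All corners have the same potential, so Claims 2 and 3 establish (b) and (c). $\square$

## 6. The spectrum

Let $\Sigma$ be an MSA with $k$ rows, and let $E'$ be a non-empty set of its links. Let $q(\Sigma)$ and $\bar\kappa$ be the means of $\mathfrak D$ and $\kappa$ over $E'$. If $p$ is the fraction of pure links in $E'$, then $\bar\kappa\ge1-p$. We write $\Sigma^M$ for the alignment obtained by deleting a set $M$ of rows.

The quantitative part of Theorem 5.1 of [1] guarantees a decrease of $q$ under deletion of a suitable row. It relies on the minimality of the uniform link, and it fails for the four-row example of section 1. The following statement replaces it and allows blocks of any size.

**Corollary 6.1.** *For every $1\le s\le k-1$ there is a set $M$ of $s$ rows such that*
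$$q(\Sigma)-q(\Sigma^M)\ge\bar\kappa\,\frac{\mu_{k,s}}k.$$
*For $s=1$ and even $k\ge6$, the right side equals $\bar\kappa\,[g(k)-g(k/2)]/(k-1)$. In that case, if all non-pure links in $E'$ are balanced splits, equality holds for every row.*

*Proof.* The mean of the left side over all $s$-sets $M$ is the mean of $P_s$ over $E'$, so Theorem 3.1 gives the inequality. For $s=1$ and even $k\ge6$, Lemmas 4.1 and 4.2 give $\mu_{k,1}=S_{\rm b}$, and $S_{\rm b}/k$ is the value in eq. (4.1). Deleting any one row from a balanced split of even size lowers $\mathfrak D$ by exactly this amount, and pure links stay pure. $\square$
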